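\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\hon}{\operatorname{hon}}
\newcommand{\cheat}{\operatorname{cheat}}
\newcommand{\hold}{\operatorname{hold}}
\newcommand{\deck}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Generalized Hanabi is PSPACE-complete,\\ Even When Nobody Stacks the Deck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanabi is a cooperative card game in which the players see each other's cards but not their own, and try to play the values of every color in increasing order. Baffier et al.\ showed that a solitaire version is NP-complete when the order of the deck is part of the input. We study the game with hidden hands, eight hint tokens and a uniformly shuffled deck, starting from the opening deal. The only input is the multiset of cards, with arbitrarily many colors, values and copies.

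For every fixed number of players and every fixed hand size, both at least two, we show that deciding whether the optimal probability of a perfect game reaches a given threshold is PSPACE-complete. This covers the official player counts and hand sizes. Moreover, for every fixed $\varepsilon>0$, it is PSPACE-hard to distinguish decks on which honest players can win with probability at least $1-\varepsilon$ from decks on which even cheaters who look at their own cards win with probability at most $\varepsilon$. The same results hold for solitaire play with a hidden shuffled deck, even if only one card can be stored.
\end{abstract}

\section{Introduction}

Algorithmic combinatorial game theory asks how difficult it is to play a game well~\cite{HD}. For card games, a hardness proof usually starts by stacking the deck: the reduction arranges the cards so that its gadgets arrive in the right order, and shows this order to the players. Real decks are shuffled, and real players try to maximize their chance of winning. Since a shuffle destroys any gadget that depends on order, a game could well be hard on stacked decks and easy on shuffled ones.

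In this paper we determine the complexity of Hanabi on shuffled decks. We keep the number of players, the hand size and the rules of the published game, and we change only the contents of the deck. Our reduction cannot choose an order, a starting position or a special probability distribution. All it can choose is how many copies of each card go into the box. We show that this is enough to encode any problem in PSPACE.

\subsection{Rules of the Game}

Every card has a \emph{color} and a \emph{value} between $1$ and $n$. Each of the $p$ players is dealt $h$ cards, which are visible to everybody but their holder. The team starts with eight \emph{hint tokens}. The players take turns in cyclic order, and on her turn a player must do one of three things.
\begin{itemize}
\item \emph{Give a hint.} She spends a token, names a color or a value that occurs in another player's hand, and points at all the matching cards in that hand.
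\item \emph{Discard a card.} This returns a token, and is allowed only if fewer than eight are available.
\item \emph{Play a card.} The play succeeds if the card has the lowest value not yet played in its color. Completing a color returns a token, up to the limit of eight. A card that fails is thrown away, and the third failure loses the game.
\end{itemize}
Played and discarded cards are revealed, and the player draws a replacement. Once the last card is drawn, everybody has one more turn. The team \emph{wins} if it completes all colors. The published game has five colors and five values, with $h=5$ for two or three players and $h=4$ for four or five.

\subsection{Related Work}

The closest work is that of Baffier, Chiu, Diez, Korman, Mitsou, van Renssen, Roeloffzen and Uno~\cite{Baffier}. They introduced a solitaire model with no hints and a known deck order, proved it NP-complete, and gave algorithms for special cases. They point out that shuffling is hard to analyze and is commonly assumed away. The hardness results for UNO~\cite{UNO} and The Crew~\cite{Reiber} also assume perfect information.

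Work on Hanabi with a shuffled deck has concentrated on designing strategies, either by hand~\cite{Cox,Wan} or by machine learning~\cite{Bard,Foerster}. These are evaluated by simulation, often against cheaters who see their own cards. General cooperative games with partial observation are NEXP-complete~\cite{Bernstein}, but this gives no lower bound for a particular game. We know of no published hardness result for Hanabi played from a shuffled opening deal.

Papadimitriou~\cite{Papa} characterized PSPACE by games against nature. Condon, Feigenbaum, Lund and Shor~\cite{CFLS} used proof systems to show that several such games are PSPACE-hard to approximate. One of them is Mah-Jongg solitaire, where the reduction is free to choose a layout.

We borrow several ideas. Like~\cite{CFLS}, we obtain our gap from an interactive proof for PSPACE~\cite{Shamir,Shen}. From~\cite{Baffier} we take the encoding of a variable by two colors of which only one can get ahead, and the use of auxiliary colors to occupy the hand. Our upper bound is an application of the common-information method~\cite{Nayyar}, which has been used for Hanabi in~\cite{Foerster}. The new part is a way of making gadgets work in a uniformly shuffled deck.

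\subsection{Model and Definitions}

A \emph{deck} $\deck$ is a multiset of $N$ cards, given as an explicit list, with $c$ colors and $n$ values. Each \emph{type} $e$, that is, each pair of a value and a color, has $m_e\ge1$ copies. The cards are drawn in a uniformly random order $\sigma_1,\dots,\sigma_N$ that nobody knows in advance. The opening deal counts as the first $ph$ draws, and hands are kept in the order in which they were drawn.

The players know $\deck$, agree on a strategy before the shuffle, and remember everything they see. We write $\hon(\deck)$ for their optimal winning probability. We write $\cheat(\deck)$ for the optimal winning probability of \emph{cheaters}, who obey the same rules but also see their own cards. Clearly $\hon(\deck)\le\cheat(\deck)$. By averaging, both optima are attained by deterministic strategies.

By $p=1$ we mean the solitaire game of~\cite{Baffier} with a hidden shuffled deck. The player sees each card as she draws it. She may then play or discard any of her cards, and keeps at most $h$ for the next draw. Both $\hon$ and $\cheat$ denote her optimal winning probability.

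Throughout the paper, $p$ and $h$ are constants with
\begin{equation}\label{eq:range}
p\ge2 \text{ and } h\ge2, \qquad\text{or}\qquad p=1 \text{ and } h\ge1.
\end{equation}

\subsection{Results and Organization}

Our main result is the following reduction.

\begin{theorem}\label{thm:main}
Fix $p$ and $h$ as in~\eqref{eq:range}, and fix $\varepsilon>0$. Given a quantified Boolean formula $\Psi$, we can construct in polynomial time a deck $\deck$ such that $\hon(\deck)\ge1-\varepsilon$ if $\Psi$ is true, and $\cheat(\deck)\le\varepsilon$ if $\Psi$ is false.
\end{theorem}

Table~\ref{tab:results} lists its consequences. In addition, unless $\mathrm{PSPACE}=\mathrm{MA}$, there are decks on which good strategies exist but cannot be represented by circuits of polynomial size (Corollary~\ref{cor:circuits}).

Some freedom in the multiplicities is necessary for such results. If every color had the official pattern $3,2,\dots,2,1$, there would be only polynomially many decks of each size, and their winning probabilities could be stored as polynomial advice.

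\begin{table}[htb]
\centering
\begin{tabular}{|l|l||l|l|}\hline
Deck order & Problem & Complexity & Reference\\\hline
given & solitaire: is a win possible? & NP-complete & \cite{Baffier}\\\hline
shuffled & given $\theta$, is $\hon(\deck)\ge\theta$? & PSPACE-complete & Cor.~\ref{cor:complete}\\
shuffled & given $\theta$, is $\cheat(\deck)\ge\theta$? & PSPACE-complete & Cor.~\ref{cor:complete}\\
shuffled & either value, with fixed error below $1/2$ & PSPACE-hard & Cor.~\ref{cor:complete}\\\hline
\end{tabular}
\caption{Complexity of Hanabi. The last three rows hold for all fixed $p,h$ as in~\eqref{eq:range}, with unbounded numbers of colors, values and copies.}
\label{tab:results}
\end{table}

Section~\ref{sec:alg} gives the upper bound. In Section~\ref{sec:ladder} we turn $\Psi$ into an intermediate game, and in Section~\ref{sec:deck} we turn that game into a deck. Sections~\ref{sec:false} and~\ref{sec:true} treat false and true formulas, respectively.

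\section{Polynomial-Space Algorithm}\label{sec:alg}

We begin with the upper bound. Since the hands are small, little of what a player knows is private, and so we can search for the best convention one turn at a time.

\begin{theorem}\label{thm:upper}
For fixed $p$ and $h$, both $\hon(\deck)$ and $\cheat(\deck)$ can be computed exactly in polynomial space.
\end{theorem}

\begin{proof}
Consider honest players with $p\ge2$. The \emph{public history} consists of all moves and their outcomes, that is, the cards revealed and the places pointed at. Every card that a player has seen has either been revealed or is still in a hand that she sees. Thus, her observations are determined by the public history and the current hands of the others. A strategy therefore assigns to each public history a \emph{rule}, which maps the hands visible to the current player to a legal move. There are at most $(cn)^{ph}$ configurations of the hands, so a rule has polynomial size.

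Suppose that the rules along a public history $\alpha$ have been chosen. For each configuration $Q$, let $\mu(Q)$ be the probability that $\alpha$ occurs and the current hands are $Q$. Given $\alpha$ and $Q$, the rest of the deck is a known multiset in uniformly random order. Hence, from a rule $f$ for the next turn and a public outcome $o$ of that turn, we can compute the next vector $\mu_{f,o}$ in polynomial time. Rules after different outcomes are chosen independently. So the largest probability of following $\alpha$ and then winning satisfies
\[
V(\alpha,\mu)=\max_f\sum_o V(\alpha o,\mu_{f,o}).
\]
At the end of the game $V$ is $\sum_Q\mu(Q)$ for a win and $0$ otherwise.

There are $O(N)$ turns, because all but eight hints are paid for by a card that leaves a hand. All probabilities are multiples of $1/N!$. A depth-first evaluation therefore needs polynomial space. For cheaters and for $p=1$, we let the rules depend on all hands.
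\end{proof}

\section{The Ladder Game}\label{sec:ladder}

A \emph{ladder game} has a set of \emph{climbers}. Climber $k$ has a real \emph{level} $\ell_k$, initially $0$, and an integer \emph{target} $\tau_k\ge1$. The game is a fixed sequence of steps of two kinds.
\begin{itemize}
\item A \emph{toss} lowers the level of one climber by a nonnegative amount, the \emph{drop}, which the player does not choose. A climber can be tossed only in the first step in which it takes part.
\item A \emph{lift} has one to three participating climbers, an integer \emph{entry} $a_k$ for each of them, and a \emph{capacity} $\kappa\in\{0,1,2\}$. A \emph{single lift} has one participant and capacity one.
\end{itemize}

Our deck will simulate lifts only approximately, so we use two sets of rules. Under the \emph{strict rules}, the player selects at most $\kappa$ participants, each with $\ell_k\ge a_k$. Their levels become at least $\max(\ell_k,a_k+1)$, and the other levels do not change. She wins if $\ell_k\ge\tau_k$ for all $k$ at the end.

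Under the \emph{loose rules}, a lift may raise its participants in any way such that
\begin{enumerate}
\item[(L1)] a participant with $\ell_k<a_k-\frac1{20}$ does not move;
\item[(L2)] a participant that moves ends at level at most $a_k+1+\frac1{20}$;
\item[(L3)] the levels rise by at most $\kappa+\frac13$ in total.
\end{enumerate}
She wins if $\ell_k\ge\tau_k-\frac1{20}$ for all $k$ at the end.

\begin{lemma}\label{lem:ladder}
Given $\Psi$ and an integer $K\ge3$, we can construct a ladder game in time polynomial in $|\Psi|$ and $K$ with the following properties. Its tosses form $R$ successive \emph{stages} of $256K$ tosses each. The numbers $R$ and $d$ (below) are bounded by a polynomial in $|\Psi|$ alone.
\begin{enumerate}
\item[(a)] If $\Psi$ is true, some strategy wins under the strict rules whenever all drops are at most $K$ and every stage has at least $K$ drops that are at most $1$.
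\item[(b)] If $\Psi$ is false, the levels reached before stage $j$ determine a family $\mathcal B_j$ of at most $d$ sets, each consisting of $K$ tosses of stage $j$. In every run that wins under the loose rules, some set in some $\mathcal B_j$ has all its drops smaller than $2$.
\end{enumerate}
\end{lemma}

We start from Shen's interactive proof for $\Psi$ (\cite{Shen}; see also~\cite[Sec.~8.3]{AB}), which works over any finite field. For $j=1,\dots,R$, the prover sends a univariate polynomial $z_j$ of degree at most $d$ and receives a field element $r_j$. The verifier then applies a deterministic polynomial-time test to the transcript. Here $R$ and $d$ are polynomial in $|\Psi|$. The analysis of the protocol provides \emph{correct} polynomials $z_j^*$ of degree at most $d$, with $z_j^*$ depending only on $r_1,\dots,r_{j-1}$, such that:
\begin{itemize}
\item if $\Psi$ is true and $z_j=z_j^*$ for all $j$, the verifier accepts;
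\item if $\Psi$ is false and the verifier accepts, then $z_j\ne z_j^*$ and $z_j(r_j)=z_j^*(r_j)$ for some $j$.
\end{itemize}
We use the field with $2^{256K}$ elements, which can be constructed deterministically~\cite{Shoup}, and view each $r_j$ as a string of $256K$ bits $r_{j,i}$.

A small drop never hurts the player, so the tosses cannot force one particular challenge $r_j$ on her. Instead, we let her choose $r_j$, but it must have exactly $K$ ones, all at lucky tosses. To express this, we introduce a \emph{coin variable} $g_{j,i}$ for each toss. Let $\Phi$ be a CNF formula with at most three literals per clause that consists of
\begin{itemize}
\item the usual encoding, with auxiliary variables, of a circuit that checks that the verifier accepts and that every $r_j$ has exactly $K$ ones;
\item the clauses $\lnot r_{j,i}\lor g_{j,i}$.
\end{itemize}
All variables other than the $g_{j,i}$ are \emph{choice variables}. The ladder game has one gadget per variable, in the order $z_1,g_1,r_1,\dots,z_R,g_R,r_R$ followed by the auxiliary variables. After these comes one gadget per clause.

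\medskip\noindent\textbf{Choice gadget.} A choice variable has one climber for each of its two literals. Both take part in a lift with entries $0$ and capacity one. Then each gets a single lift with entry $1$, followed by a single lift with entry $0$.

\medskip\noindent\textbf{Coin gadget.} A coin variable occurs only positively and has one climber. It is tossed. Then it gets single lifts with entries $-1,0,1$, followed by single lifts with entries $-K,-K+1,\dots,0$.

\medskip\noindent\textbf{Clause gadget.} Each climber has a \emph{base} $\beta_k$, which is $1$ after its variable gadget. For a clause with $q$ distinct literals, each of the $q$ climbers first gets a single lift with entry $\beta_k+1$. Then all of them take part in a lift with entries $\beta_k$ and capacity $q-1$. After that, their bases increase by one. The target of a climber is its final base.

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
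(a) The player regards $g_{j,i}$ as true if its drop is at most $1$. She sets $z_j=z_j^*$, places the ones of $r_j$ at $K$ true coin variables, and sets the auxiliary variables accordingly. This satisfies $\Phi$. She selects the true literal in the first lift of a choice gadget, and the false literals in the last lift of a clause gadget. In all other lifts she selects the participant whenever this is allowed. After its variable gadget, a true literal has level at least $\beta_k+1$ and a false one has level at least $\beta_k$. A clause has at most $q-1$ false literals, so every clause gadget preserves this invariant. Hence she wins.

(b) Call a climber \emph{low} when $\ell_k\le\beta_k+\frac1{20}$. Declare a variable false if the climber of its positive literal is low at the end of its variable gadget, and true otherwise. This defines $z_1,r_1,\dots,z_j$ before stage $j$. If $z_j=z_j^*$, let $\mathcal B_j$ be empty. Otherwise, let $\mathcal B_j$ consist of the supports of those roots of $z_j-z_j^*$ that have exactly $K$ ones. There are at most $d$ of them.

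Now consider a run under the loose rules. By (L3), after the first lift of a choice gadget one of the two climbers is below $\frac{19}{20}$. It cannot move in the lift with entry $1$, so by (L2) it ends the gadget low. Thus, every false literal is low. In the same way, a drop of at least $2$ makes a coin variable false. By (L1) and (L2), a low climber is still low after a clause gadget.

Suppose that all $q$ literals of some clause are false. None of them moves in the single lifts of its gadget, and in the last lift they rise by at most $q-\frac23<\frac9{10}q$ in total. So one of them ends more than $\frac1{20}$ below its new base. Its later entries and its target are at least that base, so it never moves again and the player loses.

Thus, in a winning run the assignment satisfies $\Phi$. The verifier accepts, so the support of some $r_j$ belongs to $\mathcal B_j$. All coin variables in this support are true, and so their drops are smaller than $2$.
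\end{proof}

\section{Construction of the Deck}\label{sec:deck}

We first describe the idea. Say that card $\sigma_i$ is drawn at \emph{time} $i/N$. We expect to wait about $1/m$ for a card with $m$ copies. A color made of many values, each with many copies, therefore advances like a clock. We make our colors slightly too long to finish by time $1$, so that the players must speed them up by storing cards. Storing is especially profitable when a rare value follows a common one. By placing such pairs at chosen points of a color, we choose the moments at which this color can make good use of the hand.

There are three main kinds of colors. \emph{Guards} need almost all the space in the hands, and leave only small budgets at prescribed times. \emph{Climbers} compete for these budgets, and their lead over the clock is their level in the ladder game. \emph{Pacers} force the players to keep playing, which limits the number of cards that they can store. That limit will be
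\[
H=h \quad\text{if } p=1, \qquad\qquad H=p(h-1)+\lfloor (p-1)/2\rfloor \quad\text{if } p\ge2.
\]

\medskip\noindent\textbf{Parameters.} Let $Z$ be an even integer that exceeds the number of steps of the ladder game, all targets, and the absolute values of all entries. We also assume that $Z$ exceeds a sufficiently large constant. Set
\begin{gather*}
E=Z^2,\quad F=Z^{10},\quad D=Z^{62},\quad M=400E,\quad N=Z^{8000},\\
P=Z^{-4},\quad U=Z^{-6},\quad \omega=U/100,\quad b=U/E=Z^{-8},\quad \nu=Z^{-100},\\
y=Z^{-700},\quad y'=Z^{-1600},\quad y''=Z^{-1800}.
\end{gather*}
A lead of $U$ will represent one level, $b$ will be the storage needed to gain it, and $\nu$ will bound the random noise. We have made no attempt to keep the exponents small. Constants in $O(\cdot)$ depend only on $p$ and $h$, and \emph{w.h.p.} means with probability $1-O(Z^{-1/2})$.

\medskip\noindent\textbf{Timetable.} We hand out the \emph{instants} $P,2P,3P,\dots$ to the steps in order. A toss gets one instant, and a lift gets $M$ instants for each participant. There are at most $1200Z^3$ instants, all before time $1/4$. A step lasts from $P/2$ before its first instant until $P/2$ after its last one.

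Number the instants of a participant with entry $a$ from $0$ to $M-1$. If instant number $i$ is $t_0$, we give it
\[
\text{the \emph{height} } \theta=a+i/M,\quad \text{the \emph{window} } [t_0,t_0+\omega],\quad \text{the \emph{segment} } [t_0+\theta U-\omega,\ t_0+\theta U+2\omega].
\]

We divide time into \emph{classes}. Each lift $s$, of capacity $\kappa_s$, is a class. Its set of times $T_s$ is the union of its windows, and its \emph{budget} is $b_s=(\kappa_s+\frac14)b$. Class $0$ has the remaining times $T_0\subseteq[0,1]$, with $\kappa_0=0$ and budget $b_0=Z^{-9}$. The \emph{quota} of class $s$ is
\[
q_s=\frac{H|T_s|-b_s}{D},
\]
where $|\cdot|$ denotes length. Since $|T_s|\ge M\omega=4Z^{-4}$, we have $0<q_s\le H/D$.

\medskip\noindent\textbf{Climbers and guards.} Each of these colors is described by a \emph{ratio} $\rho$, a set $\Omega$ of reals, and a \emph{demand} $\Delta$.
\begin{itemize}
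\item Climber $k$ gets one color, with $\rho=E$, $\Delta=\tau_kU$, and $\Omega$ the union of its segments.
\item Class $s$ gets $D$ guards, each with $\rho=F$, $\Delta=Fq_s$, and $\Omega=T_s\cup[1-5Z^{-10},\infty)$.
\end{itemize}
A value of \emph{weight} $w>0$ has $1/w$ copies. A \emph{light} value has weight $y$ and a \emph{heavy} value has weight $\rho y$. We generate the values of a color in increasing order. Let $x$ be the total weight generated so far. If $x\in\Omega$ and the previous value is light, we append a heavy value. Otherwise we append a light one. We stop as soon as $x\ge1+\Delta-8\nu$.

If a climber is tossed at instant $t_0$, we insert one more value, its \emph{coin}, at the point where $x$ first reaches $t_0$. The coin has $1/(16U)$ copies, and by convention it has weight $0$. The values described so far form the \emph{body} of the color. Cards in the bodies of climbers and guards are called \emph{major}.

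\medskip\noindent\textbf{Pacers, padding and junk.} There are $F$ pacers, each with demand $0$. The body of a pacer has values of weight $y'$, of total weight $1-8\nu$. One last color has a body consisting of the single value $1$, whose copies we call \emph{junk}. We append \emph{padding} values of weight $y''$ to every body, until all colors have $n=2/y'$ values. Finally, we choose the number of junk cards so that the deck has $N$ cards.

\medskip
There are $c=O(Z^{63})$ colors. The number of major cards is $N_0=O(c/y^2)=O(Z^{1463})$, and the number of cards other than junk is $N_1\le cn/y''=O(Z^{3463})$. In particular, the deck is well defined and can be constructed in polynomial time.

\subsection{Colors as Clocks}

The \emph{duration} of a set of draws is their number divided by $N$. For an interval of time it differs from the length by at most $1/N$, and our error terms absorb these differences.

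Let $\pi_i(e)$ be the probability that $\sigma_i$ has type $e$, given the earlier draws. This is the fraction of type $e$ among the last $N-i+1$ cards. Put $\eta=Z^{-200}$. We call the shuffle \emph{regular} if
\begin{itemize}
\item $|\pi_i(e)-m_e/N|\le\eta m_e/N$ for all types $e$ other than coins and all $i\le(1-\eta)N+1$;
\item $\pi_i(e)\ge m_e/(2N)$ for all coins $e$ and all $i\le N/2$.
\end{itemize}
A coin has $Z^6/16$ copies and every other type has at least $Z^{690}$. Chernoff bounds hold for sampling without replacement~\cite{Hoeffding}. So an inequality of the first kind fails with probability at most $2e^{-\eta^3m_e/3}$, and one of the second kind with probability at most $e^{-m_e/16}$. Hence the shuffle is regular with probability $1-O(e^{-Z})$.

\begin{lemma}\label{lem:clock}
For each $i$, let a type $e_i$ other than a coin and a number $\psi_i\in[0,1+phF]$ be determined by $\sigma_1,\dots,\sigma_{i-1}$. With probability $1-O(Z^{-80})$, we have for all $j\le N$
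\[
\Bigl|\sum_{i\le j}\psi_i\Bigl(\frac{\ind[\sigma_i=e_i]}{m_{e_i}}-\frac1N\Bigr)\Bigr|\le\nu.
\]
\end{lemma}

\begin{proof}
Let $A=1+phF$. Replace $\psi_i$ by $0$ from the first index at which regularity fails. This changes nothing on a regular shuffle.

For $i\le(1-\eta)N$, the terms $\psi_i(\ind[\sigma_i=e_i]-\pi_i(e_i))/m_{e_i}$ are martingale differences of total variance at most $2A^2Z^{-690}$. By Kolmogorov's maximal inequality, their partial sums stay within $\nu/4$ of zero, except with probability $O(Z^{-470})$. Replacing $\pi_i(e_i)/m_{e_i}$ by $1/N$ changes these sums by at most $A\eta\le\nu/4$.

On a regular shuffle, at most $2\eta m_e$ copies of $e$ remain for the last $\eta N$ draws, so there $\pi_i(e)\le2\eta m_e/(N-i+1)$. Over these draws, the expected sum of $\psi_i\ind[\sigma_i=e_i]/m_{e_i}$ is at most $2A\eta(1+\ln N)$. By Markov's inequality, the sum exceeds $\nu/4$ with probability $O(Z^{-90}\log Z)$. The sum of $\psi_i/N$ over these draws is at most $A\eta\le\nu/4$.
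\end{proof}

For any one strategy we use this lemma $O(c)$ times, so w.h.p.\ all its conclusions hold together.

An \emph{eager player} is a solitaire player who stores at most $ph$ cards and plays every playable card at once. Fix a climber, guard or pacer $k$. Its \emph{position} $x_k$ is the total weight of the body values that she has played. Its \emph{needed card} is the lowest value that she has not played. For a set $T$ of times, we count the body cards of color $k$ held just before each draw in $T$, add up these numbers, and divide by $N$. This is the \emph{holding time} $\hold_k(T)$.

We also keep two counters, which start at $0$ and change only at draws before which the body is unfinished. If the needed card is the coin, the draw adds $1/N$ to the \emph{delay} $X_k$. Otherwise, let $w$ be the weight of the needed card, and let $W$ be the total weight of the longest run of consecutive body values directly after it that the player holds. Then the draw adds $W/(wN)$ to the \emph{gain} $G_k$.

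\begin{lemma}\label{lem:motion}
For any eager player the following holds w.h.p. For every climber, guard and pacer $k$, and after every draw up to and including the one that finishes its body,
\[
|x_k-(t+G_k-X_k)|\le2\nu,
\]
where $t$ is the time of the draw. In particular, if the body is finished, then $G_k-X_k\ge\Delta-10\nu$.
\end{lemma}

\begin{proof}
When a needed card other than the coin is drawn, $x_k$ grows by $w+W$. Apply Lemma~\ref{lem:clock} to the needed card with $\psi_i=1+W/w$, and with $\psi_i=0$ while the coin is needed or once the body is finished. This accounts for all changes of $x_k$ with error at most $\nu$, except for the arrival of a needed coin. That happens at most once and adds at most $phFy\le\nu$. The last claim follows from $t\le1$ and $x_k\ge1+\Delta-8\nu$.
\end{proof}

A draw is \emph{efficient} for a climber or guard if one of the $ph$ values after its needed card is heavy. In that case the position is within $phFy\le\nu$ of $\Omega$. This gives the following.

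\begin{observation}\label{obs:efficient}
An efficient draw adds to $G_k$ at most $\rho$ times what it adds to the holding time of $k$. Any other draw adds at most what it adds to the holding time. If the conclusion of Lemma~\ref{lem:motion} holds, then at an efficient draw $t+G_k-X_k$ is within $4\nu$ of $\Omega$.
\end{observation}

\section{False Formulas (Cheaters Lose)}\label{sec:false}

Fix a deterministic strategy for cheaters. Let $C_i$ be the set of cards in their hands just before draw $i$. If the game ends earlier, we let $C_i$ be empty and keep turning over cards. A draw is \emph{crowded} if $C_i$ contains more than $H$ major cards. We first show that the pacers make crowded draws rare.

\begin{lemma}\label{lem:crowded}
W.h.p., if the team wins, then the crowded draws have duration $O(Z^{-10})$.
\end{lemma}

\begin{proof}
For $p=1$ there are no crowded draws, so let $p\ge2$. A \emph{spell} is a maximal run of consecutive crowded draws at which $C_i$ contains the same major cards. Each card enters and leaves the hands at most once, so there are $O(N_0)$ spells.

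By the definition of $H$, during a spell at least $\lceil p/2\rceil$ players hold $h$ major cards each. Between the first and the last draw of the spell, these players only give hints. So if this part of the game has $r$ turns, at least $r/2-p$ of them are hints. The number of hints is also at most $8$ plus the number of discards plus the number $c'$ of colors completed in these turns. Hence at most $2p+8+c'$ of the turns are plays. Over all spells we get $O(N_0)$ plays.

Fix a pacer $k$. Let $u_i$ be the largest $u$, not exceeding the length of its body, such that each of the values $1,\dots,u$ has been played before draw $i$ or has a copy in $C_i$. Define $u_{N+1}$ in the same way just after the last draw. Let $h_i$ be the number of body cards of color $k$ in $C_i$. We have $u_{i+1}>u_i$ only if $\sigma_i$ is the value $u_i+1$ of color $k$, and then $u_{i+1}-u_i\le1+h_i$.

Across a whole spell, $u_i$ grows by at most $ph+1$ plus the number of plays counted above. So all spells together contribute $O(N_0)$. To the other draws we apply Lemma~\ref{lem:clock}, with $\psi_i=1+h_i$ as long as $u_i$ is less than the length of the body. If the team wins and the crowded draws have duration $\gamma$, we obtain
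\[
1-8\nu=y'u_{N+1}\le O(y'N_0)+(1-\gamma)+\frac1N\sum_i h_i+\nu.
\]
Since $y'N_0=O(\nu)$, this gives $\gamma\le\frac1N\sum_ih_i+O(\nu)$. The hands contain at most $ph$ cards, so averaging over the $F$ pacers yields $\gamma\le ph/F+O(\nu)$.
\end{proof}

We now replace the team by an eager player, its \emph{shadow}. After draw $i$ the shadow plays all that she can, and keeps those of her remaining cards that belong to $C_{i+1}$. By induction, she has played every value that the team has played, and for each card of $C_i$ she either holds it or has played its value. Thus, if the team wins, so does she. From now on, positions, gains, delays and holding times refer to the shadow.

In the next two lemmas we assume that the team wins, and that the conclusions of Lemmas~\ref{lem:motion} and~\ref{lem:crowded} hold.

\begin{lemma}\label{lem:budget}
For every class $s$, the total holding time of the climbers during $T_s$ is at most $b_s+O(Z^{-10})$.
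\end{lemma}

\begin{proof}
Let $k$ be a guard of class $s$, and consider the draws before which $G_k<Fq_s$. By Lemma~\ref{lem:motion}, they contribute a gain of at least $Fq_s-10\nu$. We have $X_k=0$ and $Fq_s=O(Z^{-52})$. So by Observation~\ref{obs:efficient}, the efficient draws among them occur at times within $O(Z^{-52})$ of $\Omega$. These times lie in $T_s\cup Y$, where $Y$ consists of $[1-6Z^{-10},1]$ and the $Z^{-20}$-neighborhoods of the $O(Z^3)$ endpoints of windows. Note that $|Y|=O(Z^{-10})$. We get
\[
Fq_s-10\nu\le F\hold_k(T_s)+F\hold_k(Y)+\hold_k([0,1]).
\]
Sum over the $D$ guards of the class and divide by $F$. At most $ph$ cards are held at a time, and $\nu D/F=Z^{-48}$. So these guards have total holding time at least $H|T_s|-b_s-O(Z^{-10})$ during $T_s$. By Lemma~\ref{lem:crowded}, guards and climbers together have holding time at most $H|T_s|+O(Z^{-10})$ during $T_s$. The claim follows by subtraction.
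\end{proof}

Call a draw \emph{proper} for a climber if it is efficient for that climber and lies in some window. Let $G_k^*$ be the part of $G_k$ obtained at proper draws, and define the level of climber $k$ as
\[
\ell_k=(G_k^*-X_k)/U.
\]
This definition makes sense for every shuffle, and depends only on the cards drawn so far.

\begin{lemma}\label{lem:loose}
The levels at the ends of the steps form a run of the ladder game that wins under the loose rules. Moreover, if a climber is tossed at instant $t_0$ and no copy of its coin is drawn during $[t_0-U,t_0+3U]$, then its drop is at least $2$.
\end{lemma}

\begin{proof}
Summing Lemma~\ref{lem:budget} over the classes, we see that the climbers have total holding time at most $3Zb=3U/Z$. Hence $G_k\le3ZU$ for every climber. At the end we have $G_k-X_k\ge\tau_kU-10\nu>0$, so $X_k\le3ZU$ as well.

Every segment lies within $(Z+2)U$ of its instant. By Observation~\ref{obs:efficient}, an efficient draw near the segment of an instant $t_0$ therefore occurs within $5ZU<P/2$ of $t_0$. So a proper draw for $k$ lies in one of the windows of $k$, and $t+G_k-X_k$ is within $4\nu$ of the segment of that same window. If $\theta$ is its height, then $|G_k-X_k-\theta U|\le2\omega+4\nu$.

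Draws that are not efficient contribute at most $3U/Z$ to $G_k$. Draws in $T_0$ contribute at most $E(b_0+O(Z^{-10}))\le2U/Z$. Thus
\begin{equation}\label{eq:leak}
0\le G_k-G_k^*\le5U/Z.
\end{equation}
It follows that $|\ell_k-\theta|\le\frac1{30}$ at every proper draw. The heights in a lift lie between $a_k$ and $a_k+1$, and one draw changes a level by $O(E/(NU))$. This proves (L1) and (L2), and shows that only participants rise. During a lift $s$ the levels rise by at most $E(b_s+O(Z^{-10}))/U\le\kappa_s+\frac13$ in total, which is (L3). By~\eqref{eq:leak}, the final levels satisfy $\ell_k\ge\tau_k-\frac1{20}$.

Finally, let $k$ be tossed at $t_0$. It has no window before $t_0+P$, so until then $G_k\le5U/Z$. By Lemma~\ref{lem:motion}, its position first reaches $t_0$ at a time within $U/2$ of $t_0$. All of its delay accrues directly afterwards, and hence within this step. Suppose that no copy of the coin is drawn during $[t_0-U,t_0+3U]$. To play the coin by time $t_0+3U$, the shadow would have to hold a copy throughout $[t_0-U,t_0-U/2]$. This exceeds the total holding time $3U/Z$. So at time $t_0+3U$ we still have $x_k\le t_0+y$, and Lemma~\ref{lem:motion} gives $X_k\ge2U$.
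\end{proof}

\begin{lemma}\label{lem:sound}
If $\Psi$ is false, then $\cheat(\deck)\le Rd\,2^{-K}+O(Z^{-1/2})$.
\end{lemma}

\begin{proof}
Say that a toss at instant $t_0$ \emph{hits} if a copy of its coin is drawn during $[t_0-U,t_0+3U]$. These intervals are disjoint. Each has at most $4UN+1$ draws, during which at least $2N/3$ cards remain. As a coin has $1/(16U)$ copies, a toss hits with probability at most $1/2$, conditionally on all draws before its interval.

The family $\mathcal B_j$ of Lemma~\ref{lem:ladder}(b) is determined before the first interval of stage $j$. So the probability that all tosses of some set in some $\mathcal B_j$ hit is at most $Rd\,2^{-K}$. By Lemmas~\ref{lem:loose} and~\ref{lem:ladder}(b), outside an event of probability $O(Z^{-1/2})$ the team cannot win unless this happens.
\end{proof}

\section{True Formulas (Honest Players Win)}\label{sec:true}

Assume now that $\Psi$ is true. We first give a strategy for one player, and then show how a team can follow it. Since cards cannot move between hands, we make the task of the single player a little harder.

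In the \emph{rack game}, a solitaire player has $p$ racks, whose capacities are positive and add up to $H$. A rack is \emph{open} if it is not full. Before each draw a \emph{dealer}, who knows only the earlier draws, names a rack. The new card can be stored only in that rack. The dealer is \emph{fair} if the following holds: whenever $r$ consecutive cards are junk, the racks do not change between these draws, and some rack is open, at least $r/p-O(1)$ of these cards are offered to open racks. For $p=1$ this is just the solitaire game.

\subsection{A Strategy for the Rack Game}

Our player is eager. A drawn card is \emph{eligible} if it is heavy, it directly follows the needed card of its color, and she holds no card of that color. She stores only eligible cards. Thus, for every climber and guard, $G_k$ is exactly $\rho$ times the holding time so far. In this section the level of a climber is $\ell_k=(G_k-X_k)/U$. A guard of class $s$ is \emph{hungry} while its holding time is below $q_s$.

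At any time at most one color is \emph{favored}. An eligible card of that color is always stored, after discarding a card from the named rack if necessary. When a color stops being favored, its stored card is discarded. The \emph{core} of class $s$ consists of the times in $T_s\cap[Z^{-20},1-4Z^{-10})$ that are at distance at least $Z^{-20}$ from all endpoints of windows. The strategy has three rules.

\begin{description}
\item[Climbing.] The player makes her selections by the strategy of Lemma~\ref{lem:ladder}(a), and selects nobody once its assumptions on the drops fail. In a window of height $\theta$ that belongs to a selected climber $k$, this climber is favored while $\ell_k<\theta+1/M$.
\item[Feeding.] During the core of class $s$, she stores every eligible card of a hungry guard of class $s$ that is offered to an open rack. She discards such a card if its guard stops being hungry or the current interval of the core ends.
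\item[Cleaning up.] From time $1-4Z^{-10}$ on, the guards that are still hungry get one interval of length $Z^{-41}$ each, for as long as time permits. In its interval a guard is favored while it is hungry.
\end{description}

The holding time of a guard never exceeds $q_s+1/N$, so its gain is $O(Z^{-52})$. By Lemma~\ref{lem:motion}, w.h.p.\ its position then stays at distance more than $\nu$ from the complement of $\Omega$ and from the end of its body, both during the core of its class and during $[1-4Z^{-10},1-Z^{-10}]$. We say that a color with such a position is \emph{well inside} $\Omega$. There, light and heavy values alternate.

\begin{lemma}\label{lem:favored}
W.h.p., whenever a color of ratio $\rho$ is favored and well inside $\Omega$ throughout an interval $I$, its holding time in $I$ is at least $|I|/(2\rho^2)-O(\nu)$.
\end{lemma}

\begin{proof}
The color is in one of three states: (1) the needed card is light and nothing is stored, (2) the needed card is light and its successor is stored, or (3) the needed card is heavy. Let $t_j$ be the time spent in state $j$ during $I$, and let $n_{jl}$ count the transitions from state $j$ to state $l$. There are four possible transitions, and each is caused by drawing one particular type. Four applications of Lemma~\ref{lem:clock} per color show that, with errors of at most $2\nu$,
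\[
\rho y\,n_{12}=t_1,\qquad y\,n_{21}=t_2,\qquad y\,n_{13}=t_1,\qquad \rho y\,n_{31}=t_3.
\]
We also have $|n_{12}-n_{21}|\le1$ and $|n_{13}-n_{31}|\le1$. Thus $t_1=\rho t_2+O(\rho\nu)$ and $t_3=\rho t_1+O(\rho\nu)$. So $|I|=(1+\rho+\rho^2)t_2+O(\rho^2\nu)$, and $t_2$ is the holding time.
\end{proof}

Let $\xi=Re^{-K/4}+256RKe^{-(K-2)/32}$.

\begin{lemma}\label{lem:climb}
With probability at least $1-\xi-O(Z^{-1/2})$, every climber ends the last step with $\ell_k\ge\tau_k$, and for every class $s$ the climbers have total holding time at most $\kappa_s(b+1/N)$ during $T_s$.
\end{lemma}

\begin{proof}
Consider a toss at instant $t_0$. The climber has no gain yet, so by Lemma~\ref{lem:motion} its coin becomes needed within $3\nu$ of $t_0$. The drop is at most $1$ if a copy is drawn during $[t_0+U/4,t_0+3U/4]$. It is at most $K$ if a copy is drawn during $[t_0+U/4,t_0+(K-1)U]$.

Condition on the draws before $t_0+U/4$, and assume that regularity has not yet failed. Until a copy appears, each draw is a copy with probability at least $1/(32UN)$. So the first event has probability at least $1-e^{-1/64}>1/128$, and the second fails with probability at most $e^{-(K-2)/32}$. By a Chernoff bound, $256K$ such trials give fewer than $K$ successes with probability at most $e^{-K/4}$. Hence, with probability at least $1-\xi-O(Z^{-1/2})$, the drops are as required in Lemma~\ref{lem:ladder}(a).

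It remains to check that the lifts obey the strict rules. Let $k$ be selected in a lift with entry $a$, so that $\ell_k\ge a$. We claim that if $\ell_k\ge\theta$ at the start of its window of height $\theta$, then $\ell_k\ge\theta+1/M$ at the end. Otherwise, $k$ is favored and $\theta\le\ell_k<\theta+1/M$ throughout the window. By Lemma~\ref{lem:motion}, it is then well inside the corresponding segment. By Lemma~\ref{lem:favored}, it gains at least
\[
\frac{\omega}{2E}-O(E\nu)>\frac{\omega}{4E}=\frac UM,
\]
a contradiction. After its $M$ windows, $k$ has level at least $a+1$. It holds a card only while $a\le\ell_k<a+1$, so its holding time in the lift is at most $U/E+1/N=b+1/N$. Climbers hold no cards during $T_0$.
\end{proof}

Next we show that the racks are almost always full, so that the guards get their share.

\begin{lemma}\label{lem:feed}
Let the dealer be fair. W.h.p., if the conclusion of Lemma~\ref{lem:climb} holds, then no guard is hungry at time $1-Z^{-10}$.
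\end{lemma}

\begin{proof}
We stop the process at time $1-4Z^{-10}$, or earlier if regularity or the estimate of Lemma~\ref{lem:motion} fails. Call a draw before the stop \emph{active} if it lies in the core of a class with at least $Z^{30}$ hungry guards. The active draws form $O(Z^3)$ intervals. An active draw is \emph{idle} if some rack is open. We show in two steps that the idle draws have expected duration $O(Z^{-10})$.

\emph{Step 1: many guards are ready to store a card.} At an active draw, let $\lambda$ be the number of hungry guards of the current class whose needed card is light. Put $\Lambda=Z^{20}/16$, $\delta=\max(\Lambda-\lambda,0)$ and $\mu=2\Lambda/(yN)$. The drawn card changes $\lambda$ by at most one. If $\lambda\le\Lambda$, then by regularity it lowers $\lambda$ with probability at most $\mu$, and raises it with probability at least $(Z^{30}-\Lambda)/(2FyN)\ge2\mu$. So for $\delta\ge1$ the expected change in $\delta^2$ due to the drawn card is at most
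\[
\mu(2\delta+1)-2\mu(2\delta-1)=\mu(3-2\delta).
\]
The bound $\mu(3-2\delta)$ also holds for $\delta=0$. Apart from this, $\delta^2$ changes only when a guard stops being hungry or a new interval starts. This happens $O(c)$ times, and each time the change is at most $\Lambda^2$. We sum over the active draws, use $\delta^2\ge0$, and divide by $2\mu N$. This gives
\[
\mathbb E\Bigl[\frac1N\sum_{\text{active}}\delta\Bigr]\le\frac32+O(c\Lambda y)\le2.
\]
Hence the active draws with $\lambda<\Lambda/2$ have expected duration $O(1/\Lambda)=O(Z^{-20})$.

\emph{Step 2: an open rack fills quickly.} Call an active draw \emph{promising} if $\lambda\ge\Lambda/2$ and it is offered to an open rack. The feeding rule stores such a draw with probability at least $(\Lambda/2-H)/(2FyN)\ge\Lambda/(8FyN)$.

On the other hand, this rule stores only $O(1/y)$ cards in expectation before the stop. Indeed, at each draw a stored card is played with probability at most $2H/(yN)$, and one is displaced by a favored card with probability at most $2/(yN)$. Only $O(c)$ further cards are discarded by the feeding rule or remain at the stop. Thus, the promising draws have expected duration $O(F/\Lambda)=O(Z^{-10})$.

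Now remove the $N_1$ draws that are not junk, and cut the sequence of active draws at these places and wherever a stored card is discarded. We get $O(N_1)$ runs, in each of which $\lambda$ and the racks are constant. By fairness, the number of idle draws with $\lambda\ge\Lambda/2$ is at most $p$ times the number of promising draws, plus $O(N_1)$. Together with Step 1, this proves that the idle draws have expected duration $O(Z^{-10})$.

By Markov's inequality, w.h.p.\ the idle draws have duration at most $Z^{-19/2}$. Also, w.h.p.\ the process does not stop early. Suppose that class $s$ still has $Z^{30}$ hungry guards when the cleaning up starts. Then all draws in its core were active, and this core has length $|T_s|-O(Z^{-10})$. At each of these draws that is not idle the racks hold $H$ cards, which belong to climbers or to guards of class $s$. Since $b_s-\kappa_sb\ge Z^{-9}$, these guards have total holding time at least
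\[
H|T_s|-\kappa_sb-O(Z^{-19/2})>H|T_s|-b_s+D/N=D(q_s+1/N).
\]
This is impossible, as none of them exceeds $q_s+1/N$.

So fewer than $(Z+1)Z^{30}$ guards are hungry when the cleaning up starts, and all their intervals end by time $1-2Z^{-10}$. By Lemma~\ref{lem:favored}, a guard that stayed hungry throughout its interval would collect a holding time of at least $Z^{-61}/2-O(\nu)>H/D\ge q_s$. Thus no guard remains hungry.
\end{proof}

\begin{lemma}\label{lem:rack}
Against any fair dealer, the strategy completes all colors by time $1-\nu$ with probability at least $1-\xi-O(Z^{-1/2})$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:climb} and~\ref{lem:feed}, from time $1-Z^{-10}$ on every climber, guard and pacer has $G_k-X_k\ge\Delta$. If its body were unfinished at time $1-5\nu$, Lemma~\ref{lem:motion} would give $x_k\ge1+\Delta-7\nu$. This is more than the weight of the body. The body of the last color is finished by the first junk card. If some color still had padding left at time $1-\nu$, then by Lemma~\ref{lem:clock} the padding played after time $1-5\nu$ would have weight at least $2\nu$. But all its padding weighs at most $ny''<\nu$.
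\end{proof}

\subsection{From One Player to a Team}

For $p\ge2$, the players must learn their own cards, and they must pay a token for every turn on which they keep their whole hand. Both are possible because almost all cards are junk.

\begin{lemma}\label{lem:complete}
If $\Psi$ is true, then $\hon(\deck)\ge1-\xi-O(Z^{-1/2})$.
\end{lemma}

\begin{proof}
For $p=1$ this is Lemma~\ref{lem:rack}, so let $p\ge2$. Call the players $2,4,\dots,2\lfloor(p-1)/2\rfloor$ \emph{large} and the others \emph{small}. Every large player follows a small one, and players $p$ and $1$ are both small. A large player has a rack of capacity $h$, and a small player one of capacity $h-1$. These capacities add up to $H$.

All players simulate the rack strategy in their heads, where each card is offered to the rack of the player who draws it. A known card in a hand is \emph{spare} unless it is in a simulated rack or is waiting to be played. For a sufficiently large constant $\Gamma$, we assume that the first $\Gamma$ cards are junk, and that any two cards other than junk are more than $\Gamma$ draws apart. This fails with probability $O(N_1^2/N)=O(1/Z)$. On the first turn, player $1$ plays a junk card. After that there are three kinds of turns.

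\begin{description}
\item[Announcements.] If player $A$ draws a card that is not junk, the next player gives her a hint with its color. For $p\ge3$, the player after that gives her a hint with its value. For $p=2$, player $A$ first gives an arbitrary value hint, and then her partner tells her the value.
\item[Plays.] If the rack strategy plays the announced card, $A$ plays it on her first turn after the announcement. This makes at most one stored card playable. Its holder plays it after waiting for six rounds of the table.
\item[Routine turns.] On any other turn, a player discards a spare card if she has one and at most six tokens are available. The \emph{leader}, who is the lowest-numbered player with an open rack, also does so if seven are available. In all other cases the player gives an arbitrary value hint.
\end{description}

Color hints occur only in announcements. So a player knows that her new card is junk if the next player does not give a color hint. Apart from the one extra turn when $p=2$, the player to move therefore knows all cards drawn so far, and can carry out the simulation.

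We check that every hint can be paid for. Suppose that $x$ tokens are available after a turn. Define the \emph{deficit} as $\max(6-x,0)$ if the player was small, and as $\max(5-x,0)$ if she was large. A small player has a spare card on every routine turn. So if she finds $x$ tokens, she leaves at least $\min(x+1,6)$. A large player leaves at least $x-1$, and follows a small player. Hence a routine turn never increases the deficit. Moreover, a routine turn of player $1$ lowers a positive deficit, because player $p$ is small.

Any other hint increases the deficit by at most two, and a play increases it by at most one. For $p\ge3$, an announcement and the play after it thus take the deficit from zero to at most five, so the number of tokens never becomes negative. For $p=2$, the three hints leave at least three of the six or more tokens. In both cases the deficit is zero again after five routine rounds, before any second play is due. All of this takes $O(1)$ rounds. For large enough $\Gamma$, the plays are done and the deficit is zero before the next announcement.

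Finally, we check that the resulting dealer is fair. Consider a run of junk during which the racks do not change and some rack is open. After $O(1)$ draws all turns are routine, and the leader is fixed. The player before the leader leaves at most seven tokens, and the leader has a spare card. So the leader draws in every round, and a round has at most $p$ draws. If our assumption on the shuffle fails, we let the dealer name the racks cyclically from that moment on. This defines a fair dealer on all shuffles, and Lemma~\ref{lem:rack} applies. When the simulation finishes by time $1-\nu$ and the assumption holds, the team finishes at most $\Gamma$ draws later, before the deck is empty.
\end{proof}

\subsection{Completing the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $R$ and $d$ are polynomial in $|\Psi|$, we have $\xi+Rd\,2^{-K}\le\varepsilon/2$ when $K$ is the maximum of $|\Psi|$ and a suitable constant. Construct the ladder game of Lemma~\ref{lem:ladder} for this $K$. Then construct the deck of Section~\ref{sec:deck}, with $Z$ polynomial in $|\Psi|$ and large enough that the terms $O(Z^{-1/2})$ are at most $\varepsilon/2$. The theorem follows from Lemmas~\ref{lem:sound} and~\ref{lem:complete}.
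\end{proof}

Evaluating quantified Boolean formulas is PSPACE-complete, and $\hon\le\cheat$. So Theorems~\ref{thm:main} and~\ref{thm:upper} give the following.

\begin{corollary}\label{cor:complete}
Fix $p$ and $h$ as in~\eqref{eq:range}. Given a deck $\deck$ and a rational $\theta$, it is PSPACE-complete to decide whether $\hon(\deck)\ge\theta$. It is PSPACE-hard to approximate $\hon(\deck)$ with any fixed additive error smaller than $1/2$. Both statements also hold for $\cheat(\deck)$.
\end{corollary}

The gap also limits strategies that are prepared for one particular deck, no matter how long the preparation takes. A \emph{circuit strategy} is a Boolean circuit that maps the observations of the current player to her move. An illegal move counts as a loss.

\begin{corollary}\label{cor:circuits}
Fix $p$ and $h$ as in~\eqref{eq:range}, a constant $\varepsilon>0$ and a polynomial $f$. Unless $\mathrm{PSPACE}=\mathrm{MA}$, there is a deck with $\hon(\deck)\ge1-\varepsilon$ on which every circuit strategy of size at most $f(N)$, even a cheating one, wins with probability less than $\varepsilon$.
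\end{corollary}

\begin{proof}
Suppose that there is no such deck. Given $\Psi$, apply Theorem~\ref{thm:main} with $\varepsilon/2$. Merlin sends a circuit strategy of size at most $f(N)$, and Arthur tries it on a sufficiently large constant number of random shuffles. If $\Psi$ is true, some circuit wins with probability at least $\varepsilon$. If $\Psi$ is false, none wins with probability above $\varepsilon/2$. Arthur can tell these cases apart with bounded error, so $\mathrm{PSPACE}\subseteq\mathrm{MA}$.
\end{proof}

\section{Conclusions}

We have shown that Hanabi on a shuffled deck of arbitrary composition is PSPACE-complete for every official player count and hand size, and that even a rough estimate of the winning probability is hard to compute. The same decks are hard for honest players and for cheaters. Thus, the difficulty of hand management that Baffier et al.\ found on stacked decks is also present after a fair shuffle.

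Our decks have polynomial but enormous size, and they say nothing about the fifty-card deck itself. It would be interesting to know whether the gap persists when the number of colors or the number of copies of each card is bounded, and how well the expected score can be approximated. Finally, our analysis relies on the players not seeing future cards. Is the winning probability still hard to estimate if the deck is first shuffled and then shown to them?

\end{document}
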